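\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\AB}{\textbf{AuditedBandits}}
\newcommand{\E}{\mathbb E}

\title{The minimax regret of piecewise polynomial bandits,\\ with and without randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed bandits in which the mean of each arm is a polynomial of degree $\gamma$ in time on each of $M\ge3$ arm-dependent intervals. For this problem, Manegueu, Carpentier and Yu gave a deterministic algorithm whose regret bound over $T$ steps has leading term $K\sqrt{M(\gamma+1)T}$, up to logarithms. We prove that no deterministic policy improves on this term, even with noiseless rewards and known parameters. For randomized policies we prove that the minimax regret is instead $\sqrt{KM(K+\gamma)T}$, up to logarithms, and we attain it without knowing $M$ or $\gamma$. For instance, if $M=3$ and $K=\gamma=T^{1/3}$, every deterministic policy has linear regret, while the randomized rate is $T^{5/6}$. We also determine both rates when the coefficients are bounded and when the parameters differ between arms.
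\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner pulls one of $K$ arms at each of $T$ time steps and sees only the reward of that arm. When the means depend on time, the natural benchmark is an oracle that pulls a best arm at every step. To compete with it, the learner must keep returning to arms that looked poor, since they may have improved. Throughout this introduction we omit logarithmic factors and the trivial cap $T$ on the regret.

The basic model is the \textit{switching bandit}, in which all means are constant on each of $S$ intervals. Its minimax regret is $\sqrt{KST}$ \citep{acfs,gm}, and $S$ need not be known \citep{ago}. Gradual change has been modelled through a variation budget \citep{bgz} and through H\"older smoothness \citep{jia,suk}.

\citet{mcy} introduced a framework that allows abrupt and gradual changes together. In their \textbf{Case b)}, each arm has its own partition of time into $M$ intervals. On each of them its mean is a polynomial of degree at most $\gamma$, with coefficients of $\ell_1$-norm at most $u$. Their algorithm is deterministic, and their regret bound is
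\begin{equation}\label{eq:mcy}
K\sqrt{M(\gamma+1)T}+Ku.
\end{equation}
The first term is the switching rate with $S=KM(\gamma+1)$, the total number of coefficients. It thus charges as much for a coefficient as for an abrupt change. We ask whether this is necessary.

Later work reduced $S$ to the number of changes of the best arm \citep{agl} or of significant shifts \citep{sk}, and extended adaptivity to adversarial rewards \citep{zhang}. These bounds do not improve the first term of \eqref{eq:mcy}, since a polynomial instance can have of order $KM\gamma$ significant shifts (Section~\ref{sec:caseb}). Closest to the arm-wise structure of Case b) is the work of \citet{ltr}, who give separate change budgets to classes of arms with piecewise constant means. With one arm per class and $M_k$ pieces for arm $k$, their bound is $\sqrt{KT\sum_kM_k}$.

Our results are as follows, for $M\ge3$. In the first two the coefficients are unrestricted.

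\medskip\noindent\textbf{Deterministic policies.} The minimax regret is
\[
K\sqrt{M(\gamma+1)T}.
\]
So the second term of \eqref{eq:mcy} can be deleted, and no deterministic policy can improve the first. The lower bound uses one polynomial piece to hide an improved arm from about $\gamma$ successive inspections.

\medskip\noindent\textbf{Randomized policies.} The minimax regret is
\[
K\sqrt{MT}+\sqrt{KM(\gamma+1)T}\;\asymp\;\sqrt{KM(K+\gamma)T}.
\]
Randomization therefore gains a factor $\sqrt{K\wedge(\gamma+1)}$, and no more. In particular, polynomials of any degree up to $K$ are no harder than constants.

\medskip\noindent\textbf{Bounded coefficients and unequal arms.} Let arm $k$ have parameters $M_k,\gamma_k,u_k$, and put $d_k=1+(\gamma_k\wedge\ln u_k)$. The deterministic and randomized rates become
\[
\sum_k\sqrt{M_kd_kT}\qquad\text{and}\qquad\sum_k\sqrt{M_kT}+\Big(T\sum_kM_kd_k\Big)^{1/2}.
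\]

Section~\ref{sec:setting} defines the model and Section~\ref{sec:lower} states the lower bounds. Sections~\ref{sec:alg} and~\ref{sec:upper} present the algorithm that matches them and its guarantee. Section~\ref{sec:cons} returns to the cases of \citet{mcy}, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendix.

\section{Setting}\label{sec:setting}

Let $K\ge2$, $T\ge16$ and $L=\lceil\log_2T\rceil$. The letters $c,C$ denote positive absolute constants that may change from line to line. At each time $t\in[T]=\{1,\dots,T\}$ the learner, who knows $K$ and $T$, chooses $k_t\in[K]$ and observes $X_{k_t,t}$.

\begin{assumption}[Rewards]\label{as:1}
The variables $X_{k,t}$ are independent and lie in $[0,1]$. Their laws are fixed before the game and may be degenerate. Their means are $\mu_k(t)=f_k(t/T)$.
\end{assumption}

\begin{assumption}[Piecewise polynomial means]\label{as:2}
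Each $f_k$ maps $[0,1]$ into $[0,1]$. There is a partition of $[0,1]$ into at most $M_k$ intervals, called pieces, on each of which $f_k(x)=\sum_{r\le\gamma_k}a_rx^r$ with $\sum_r|a_r|\le u_k$. Here $u_k\in[1,\infty]$.
\end{assumption}

With equal parameters this is Case b) of \citet{mcy}, where we take the range condition on $f_k$ to hold on all of $[0,1]$ and not only at the points $t/T$. The \textit{effective dimension} of arm $k$ is
\[
d_k=1+(\gamma_k\wedge\ln u_k).
\]

\noindent\textbf{Goal: minimax regret.} The regret is
\[
R_T=\E\sum_{t=1}^T\Big\{\max_k\mu_k(t)-\mu_{k_t}(t)\Big\}.
\]
A policy is \textit{deterministic} if $k_t$ is a function of the past observations. A \textit{randomized} policy may also use independent coins. We write $\mathcal R^{\rm det}$ and $\mathcal R^{\rm rand}$ for the infimum, over the corresponding policies, of the supremum of $R_T$ under Assumptions~\ref{as:1} and~\ref{as:2}. These policies may depend on all the parameters.

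\section{Lower bounds}\label{sec:lower}

In this section, $G$ is a nonempty proper subset of $[K]$ with $g$ elements, and $M\ge3$ and $\gamma\ge0$ are integers such that
\begin{equation}\label{eq:G}
M_k\ge M,\qquad\gamma_k\ge\gamma,\qquad u_k\ge(36T)^\gamma\qquad\text{for all }k\in G.
\end{equation}
When all arms have the same parameters, one takes $g=K-1$.

\begin{theorem}[Deterministic policies]\label{th:det}
Under \eqref{eq:G}, for every deterministic policy there is a noiseless instance satisfying Assumptions~\ref{as:1} and~\ref{as:2} on which
\[
R_T\ge c\min\Big\{T,\;g\sqrt{M(\gamma+1)T}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:det}. We run the policy on a stationary instance and record when it inspects each arm. A constant piece can be hidden between two inspections, as in the argument of \citet{gm}. We show that a bounded polynomial can vanish at about $\gamma$ inspections, however they are placed, and still be large on a constant fraction of its interval. This step adapts the fooling functions of numerical integration \citep{bakh,novak}.

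\begin{theorem}[All policies]\label{th:rand}
Under \eqref{eq:G}, for every randomized policy there is a Bernoulli instance satisfying Assumptions~\ref{as:1} and~\ref{as:2} on which
\[
R_T\ge c\min\Big\{T,\;g\sqrt{MT}+\sqrt{gM(\gamma+1)T}\Big\}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:rand}, uses the change of measure of \citet{acfs}. The first term comes from the usual switching construction with a budget for each arm; \citet{ltr} use a related construction for classes of arms. The second comes from polynomial bumps.

\section{Algorithm}\label{sec:alg}

The algorithm \AB{} separates two tasks. \textit{Training} follows the smooth motion of an arm, and \textit{auditing} checks whether the fitted model has broken down. Audits take place at a low rate, which in the randomized version is governed by the number of breakdowns rather than by the number of changes of the best arm.

\paragraph{Selection of the arm.} Let $j_{\max}=\lfloor\frac12\log_2T\rfloor$ and $\delta_j=2^{-j}$. For each level $j\in[j_{\max}]$ and each arm $k$ there is a \textit{forecaster} $F_{j,k}$ with accuracy $\delta_j$. When queried at time $t$, it either requests a sample or returns a forecast of $\mu_k(t)$. At each time, set $A_1=[K]$ and do the following for $j=1,\dots,j_{\max}$.
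\begin{enumerate}
\item Query $F_{j,k}$ for $k\in A_j$, in increasing order of $k$. As soon as one requests a sample, pull its arm, give the reward to that forecaster only, and end the time step.
\item If all of them return forecasts $\hat\mu_{j,k}$, set
\[
A_{j+1}=\Big\{k\in A_j:\ \hat\mu_{j,k}\ge\max_{k'\in A_j}\hat\mu_{j,k'}-8\delta_j\Big\}.
\]
\end{enumerate}
If no sample is requested, pull the first arm of $A_{j_{\max}+1}$ and discard the reward.

We now describe one forecaster. We drop the indices $j,k$ and put
\[
n=32L\delta^{-2},\qquad\nu=nL^4,\qquad q=L+2.
\]

\paragraph{Episodes and blocks.} The first \textit{episode} starts at time $1$, and a new one starts at the time step after each alarm of this forecaster. Episode $i$ has a parameter $\rho_i\in(0,1]$. If it starts at time $s$, it is cut into consecutive \textit{blocks}, the first of which starts at $s$. The block starting at $b$ is
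\[
[b,b+h]\cap[T],\qquad h=\rho_i(b-s+1).
\]
An alarm ends the current block. Within a block, the feature vector is $v(t)=(1,x,\dots,x^q)^\top$ with $x=(t-b)/h$.

\paragraph{Estimation of the mean.} Each block starts with $V=\mathrm{Id}$ and $\hat\theta=0$. A query at time $t$ is a \textit{training query} if $v(t)^\top V^{-1}v(t)>1/n$, and the forecaster then requests a sample. After every $n$-th training query of the block, and only then, it \textit{refits}:
\[
V=\mathrm{Id}+\sum_\tau v(\tau)v(\tau)^\top,\qquad\hat\theta=V^{-1}\sum_\tau v(\tau)X_\tau,
\]
where $\tau$ ranges over the training queries of the block so far. For every time $t$ we write $\hat\mu(t)=v(t)^\top\hat\theta$, with the value of $\hat\theta$ held at the start of that step.

\paragraph{Audits.} The other queries of the block are arranged, in order of arrival, into \textit{groups} of $n$. The last group may be incomplete. At the first query of a group, the forecaster decides whether to audit it. In an unaudited group it returns $\hat\mu(t)$ at each query. In an audited group it requests a sample at each query, and after the $n$-th one it raises an alarm if
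\begin{equation}\label{eq:alarm}
\Big|\frac1n\sum_{t\in\text{group}}\{X_t-\hat\mu(t)\}\Big|>2\delta.
\end{equation}
These samples are never used for fitting. There are two versions.
\begin{itemize}
\item \textit{Randomized.} Take $\rho_i=1\wedge\sqrt{i\nu/T}$. Audit each group of episode $i$ independently with probability $\rho_i$.
\item \textit{Deterministic.} Take $\rho_i=1$. Audit the groups of rank $H,2H,\dots$ in each block, where $H=\lceil\sqrt{T/(\nu LM_kd_k)}\rceil$.
\end{itemize}

Several ingredients are borrowed. The levels come from \citet{auer}, and the reduction to one abstaining predictor per arm from \citet{aadk}. The training rule follows \citet{cgo}, with rare refits as in \citet{aps}. Random checks whose rate grows with the number of restarts are due to \citet{ago}. We add blocks whose relative length equals the audit probability, and an ordering that makes the queries of each forecaster independent of its own coins.

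\section{Regret Analysis}\label{sec:upper}

\begin{theorem}\label{th:up}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the randomized version of \AB, which needs only $K$ and $T$, satisfies
\[
R_T\le CL^4\sum_k\sqrt{M_kT}+CL^3\Big(T\sum_kM_kd_k\Big)^{1/2}.
\]
The deterministic version satisfies $R_T\le CL^4\sum_k\sqrt{M_kd_kT}$.
\end{theorem}

This is proved in Appendix~\ref{app:up}. The difference between the two bounds has a simple source. An oscillating mean can make a forecaster wrong on many separate intervals. A periodic audit may pay a full waiting time on each of them. A random audit pays one waiting time for their union.

\paragraph{Optimality.} The three theorems match for every choice of the parameters with at least three pieces per arm; see Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:main}
Suppose that $M_k\ge3$ for all $k$, and let
\[
r^{\rm det}=T\wedge\sum_k\sqrt{M_kd_kT},\qquad
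r^{\rm rand}=T\wedge\Big\{\sum_k\sqrt{M_kT}+\Big(T\sum_kM_kd_k\Big)^{1/2}\Big\}.
\]
Then $cL^{-3}r^{\rm det}\le\mathcal R^{\rm det}\le CL^4r^{\rm det}$ and $cL^{-3}r^{\rm rand}\le\mathcal R^{\rm rand}\le CL^4r^{\rm rand}$.
\end{corollary}

\section{Consequences in several models}\label{sec:cons}

\subsection{Case a: Switching bandits}

If all degrees are zero and $M_k\ge3$, the minimax regret is $T\wedge\sum_k\sqrt{M_kT}$ up to logarithms. This never exceeds the rate $\sqrt{KT\sum_kM_k}$ that \citet{ltr} obtain with one arm per class. It is smaller by a factor of order $\sqrt K$ when one arm has $K^2$ pieces and the others have three.

\subsection{Case b: Piecewise polynomial means}\label{sec:caseb}

Let all arms have parameters $M\ge3$, $\gamma$ and $u$, and let $d=1+(\gamma\wedge\ln u)$. Up to logarithms,
\[
\mathcal R^{\rm det}\asymp T\wedge K\sqrt{MdT},\qquad\mathcal R^{\rm rand}\asymp T\wedge\sqrt{KM(K+d)T}.
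\]
The bound \eqref{eq:mcy} is informative only when $u\le T$. In that range $d\le1+\ln T$, so both rates equal $T\wedge K\sqrt{MT}$ up to logarithms, whatever the degree. When $u\ge(36T)^\gamma$ we have $d=\gamma+1$, and Theorems~\ref{th:det} and~\ref{th:rand} give the lower bounds without logarithmic loss.

\paragraph{Counting shifts does not give the randomized rate.} The bound of \citet{sk} is $\sum_i\sqrt{K\ell_i}$ up to logarithms, where the $\ell_i$ are the lengths of the significant phases. A phase ends once every arm has accumulated regret $\sqrt{K(s_2-s_1)}$ on some subinterval $[s_1,s_2]$ of it. Take $\gamma\ge1$ and $M$ equal pieces. Map each piece affinely onto $[-1,1]$, write its points as $\cos\vartheta$, and set
\[
f_k=\frac12+\frac1{4K}\sum_{j=1}^{k-1}\{\cos(\pi j/K)-\cos(\gamma\vartheta)\}.
\]
These are polynomials of degree at most $\gamma$ with values in $[0,1]$. Arm $k$ is best when $\cos(\gamma\vartheta)$ lies between $\cos(\pi k/K)$ and $\cos(\pi(k-1)/K)$.

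Cut the range $[0,\pi]$ of $\vartheta$ into $K\gamma$ equal cells. Each cell has one best arm, and no three consecutive cells have the same one. The middle half of a cell has duration at least $cT/(MK^2\gamma^2)$, and on it all other arms have gap at least $c/K^3$. For $T\ge CK^9M\gamma^2$, a phase therefore cannot contain three cells, so $\ell_i\le CT/(KM\gamma)$. Hence $\sum_i\sqrt{K\ell_i}\ge cK\sqrt{M\gamma T}$, which is the deterministic rate.

\subsection{Cases c and d: Smooth means and piecewise monotone gaps}

For $K\ge3$ and $g=K-1$, the instances of Appendix~\ref{app:jumps} have piecewise constant means and a constant optimal mean. Each gap is then constant on at most $M$ intervals. So the term $K\sqrt{\upsilon^*T}$ of \citet[Section~5.4]{mcy}, for gaps with $\upsilon^*\ge3$ monotone pieces, cannot be improved even by randomizing.

The same instances are piecewise H\"older. They show that the term $\sqrt{KM^*T}$ in \citet[Section~5.3]{mcy} must be replaced by $K\sqrt{M^*T}$ if the $M^*$ pieces may depend on the arm. For example, with H\"older exponent $1$, $K=T^{1/4}$ and $M^*=T^{1/2}$, the bound stated there is $O(T^{7/8}\log T)$, whereas every policy has worst-case regret at least $cT$.

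\section{Discussion}\label{sec:disc}

\paragraph{Scope of the deterministic lower bound.} Theorem~\ref{th:det} uses noiseless rewards, which Assumption~\ref{as:1} allows, as does the model of \citet{mcy}. If the rewards were guaranteed to be sufficiently random, a deterministic rule could extract coins from them. Theorem~\ref{th:rand} and both upper bounds apply to noisy rewards.

\paragraph{One or two pieces.} Our lower bounds need $M\ge3$, so that an arm can rise and later return. With one piece per arm, the problem is a stationary linear contextual bandit and no audits are needed. We have not determined the rates for two pieces per arm.

\paragraph{Logarithmic factors.} We have not optimized the powers of $L$. For bounded degree and coefficients they are worse than the factor $\log^{3/2}T$ of \citet{mcy}. Our improvement is in the dependence on $K$, $\gamma$ and $u$.

\appendix

\section{Proof of Theorem~\ref{th:det}}\label{app:det}

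We first build polynomial bumps, then combine them so as to vanish at prescribed times, and finally distribute the resulting polynomials among the arms. Here and in Appendix~\ref{app:rand}, fix an arm $k_0\notin G$ and put
\begin{equation}\label{eq:mN}
m=\Big\lfloor\frac{M-1}2\Big\rfloor\ge\frac M4,\qquad
N=\Big(1\vee\Big\lfloor\frac{\gamma+1}6\Big\rfloor\Big)\wedge\Big\lfloor\frac T8\Big\rfloor\ge\frac{\gamma+1}{12}\wedge\frac T{16}.
\end{equation}
A \textit{window} of length $\ell$ is an interval $(a,a+\ell]\subset[0,T]$ with integer endpoints.

\subsection{Polynomial bumps}

\begin{proposition}\label{pr:bumps}
For every window of length $\ell\ge8N$ there are polynomials $\phi_1,\dots,\phi_N$ of degree at most $\gamma$ with the following properties. On the closed window they are nonnegative and their sum is at most $1$. Each $\phi_i$ is at least $3/4$ at $\ell/(16N)$ or more integers of the window.
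\end{proposition}

\begin{proof}
If $N=1$, take $\phi_1=1$. Otherwise $p=6N$ satisfies $p-1\le\gamma$. Consider the Fej\'er kernel
\[
F(\vartheta)=\Big|\frac1p\sum_{r=0}^{p-1}e^{\mathrm ir\vartheta}\Big|^2.
\]
It is an even, nonnegative trigonometric polynomial of degree $p-1$ with constant term $1/p$. Hence $\sum_{r=0}^{p-1}F(\vartheta-2\pi r/p)=1$. Centering the exponents shows that $F(\vartheta)\ge\cos^2(1/2)>3/4$ for $|\vartheta|\le1/p$.

Let $\vartheta_i=2\pi(N+i-1)/p\in[\pi/3,2\pi/3]$, and define
\[
\phi_i\big(a+\ell(1+\cos\vartheta)/2\big)=F(\vartheta-\vartheta_i)+F(\vartheta+\vartheta_i).
\]
The right side is even in $\vartheta$, so $\phi_i$ is a polynomial of degree at most $p-1$. The angles $\pm\vartheta_i$ are distinct modulo $2\pi$, which gives $\sum_i\phi_i\le1$. The condition $|\vartheta-\vartheta_i|\le1/p$ describes a subinterval of the window of length $\ell\sin(\vartheta_i)\sin(1/p)\ge\ell/(8N)\ge1$. It contains at least $\ell/(16N)$ integers.
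\end{proof}

The coefficient constraint holds in all our constructions, by the next statement and \eqref{eq:G}.

\begin{proposition}\label{pr:coef}
Let $f$ be a polynomial of degree at most $\gamma$ with $|f|\le1$ on a subinterval of $[0,1]$ of length at least $1/T$. Then its coefficients have $\ell_1$-norm at most $(36T)^\gamma$.
\end{proposition}

\begin{proof}
The coefficient norm $\|\cdot\|$ is submultiplicative. The affine map $y$ of the subinterval onto $[-1,1]$ has $\|y\|\le4T$. The Chebyshev recurrence $\mathsf T_{r+1}=2y\mathsf T_r-\mathsf T_{r-1}$ gives $\|\mathsf T_r(y)\|\le(12T)^r$. The Chebyshev coefficients of $f$ are cosine Fourier coefficients of a function bounded by $1$. So the constant one is at most $1$ in absolute value, and the others are at most $2$. Thus $\|f\|\le(1+2\gamma)(12T)^\gamma\le(36T)^\gamma$.
\end{proof}

\subsection{Vanishing at the inspection times}

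\begin{proposition}\label{pr:fool}
Let $\mathcal Z$ be a set of at most $N/2$ times in a window of length $\ell\ge8N$. There is a polynomial $P$ of degree at most $\gamma$ such that $|P|\le1$ on the window, $P=0$ on $\mathcal Z$, and $P\ge1/2$ at $\ell/64$ or more integers of the window.
\end{proposition}

\begin{proof}
Let $\alpha$ be a vertex of the nonempty polytope
\[
\Big\{\alpha\in[-1,1]^N:\ \sum_i\alpha_i\phi_i(t)=0\text{ for all }t\in\mathcal Z\Big\}.
\]
At most $|\mathcal Z|$ coordinates of $\alpha$ lie in $(-1,1)$. Otherwise the equations would have a nonzero solution supported on those coordinates, and $\alpha$ could be moved along it in both directions. Replacing $\alpha$ by $-\alpha$ if necessary, at least $N/4$ coordinates equal $1$.

Take $P=\sum_i\alpha_i\phi_i$. If $\alpha_i=1$ and $\phi_i(t)\ge3/4$, then $P(t)\ge3/4-1/4$. The sets $\{\phi_i\ge3/4\}$ are disjoint in the window, so this happens at no fewer than $(N/4)\,\ell/(16N)$ integers.
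\end{proof}

\subsection{Construction of the instance}

Run the policy on the noiseless instance in which arm $k_0$ pays $5/8$ and all other arms pay $1/2$. This gives a fixed sequence of pulls. Put
\[
\ell=8N\vee\big\lceil\sqrt{NT/m}\,\big\rceil\le T,
\]
and take $W=\lfloor T/\ell\rfloor\ge T/(2\ell)$ consecutive windows of length $\ell$. Call a pair (arm of $G$, window) \textit{heavy} if the arm is pulled more than $N/2$ times in the window.

\medskip\noindent\textbf{Case 1: at least $gW/4$ pairs are heavy.} Each pull in $G$ costs $1/8$, so the regret on the stationary instance is at least
\[
\frac{gWN}{64}\ge\frac{gNT}{128\ell}\ge c\min\{T,g\sqrt{mNT}\}.
\]
The last step holds because either $\ell=8N$ or $\ell\le2\sqrt{NT/m}$.

\medskip\noindent\textbf{Case 2: fewer than $gW/4$ pairs are heavy.} Choose a maximal family of non-heavy pairs that uses each window at most once and each arm at most $m$ times. Suppose it had fewer than $\frac12\min\{W,gm\}$ members. Then more than $W/2$ windows would be unused, and more than $g/2$ arms would be used fewer than $m$ times. One of the resulting pairs would be non-heavy, contradicting maximality.

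For each pair of the family, apply Proposition~\ref{pr:fool} to the times at which the arm is pulled in the window. Change the reward of the arm on that window to $(1+P)/2$. Each arm now has at most $2m+1\le M$ pieces, and Assumption~\ref{as:2} holds by Proposition~\ref{pr:coef}.

No reward along the original sequence of pulls has changed. By induction on time, the policy makes the same pulls on the new instance, so it never receives more than $5/8$. In each modified window, some arm pays at least $3/4$ during $\ell/64$ steps. Hence
\[
R_T\ge\frac18\cdot\frac\ell{64}\cdot\frac12\min\{W,gm\}\ge c\min\{T,g\sqrt{mNT}\}.
\]
In both cases \eqref{eq:mN} gives the theorem.\qed

\section{Proof of Theorem~\ref{th:rand}}\label{app:rand}

It suffices to prove the bound for each of the two terms separately. Both follow from one testing inequality.

\subsection{A testing inequality}

Let $\psi_1,\dots,\psi_S$ be nonnegative functions on $[0,T]$ with sum at most $1$. Put $J_i=\{t\in[T]:\psi_i(t)\ge3/4\}$, assumed nonempty, and $w_i=\sum_{t\in[T]}\psi_i(t)$. For $0<\eta\le1/4$ and labels $\sigma\in(G\cup\{k_0\})^S$, consider Bernoulli rewards with means
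\[
\mu_{k_0}=\frac12+\frac\eta2,\qquad\mu_k=\frac12+\eta\sum_{i:\sigma_i=k}\psi_i\quad(k\ne k_0).
\]
The sets $J_i$ are disjoint, and on $J_i$ arm $\sigma_i$ beats every other arm by at least $\eta/4$.

\begin{proposition}\label{pr:test}
Fix all labels except $\sigma_i$. Let $A\subset G\cup\{k_0\}$ satisfy $|A|\ge2$ and $\eta^2w_i\le|A|/48$. Then the expected regret on $J_i$, averaged over $\sigma_i\in A$, is at least $\eta|J_i|/16$.
\end{proposition}

\begin{proof}
Let $\mathbb P_k$ be the law of the game when $\sigma_i=k$. For $x,y\in[1/2,3/4]$, the Bernoulli divergence is at most $(x-y)^2/\{y(1-y)\}\le6(x-y)^2$. By the chain rule,
\[
\sum_{k\in A}\mathrm{KL}(\mathbb P_{k_0},\mathbb P_k)\le6\eta^2\sum_t\psi_i(t)^2\sum_{k\in A}\mathbb P_{k_0}(k_t=k)\le6\eta^2w_i.
\]
Let $Y_k$ be the fraction of $J_i$ on which $k$ is pulled. The inequalities of Pinsker and Jensen give
\[
\frac1{|A|}\sum_{k\in A}\E_kY_k\le\frac1{|A|}+\sqrt{\frac{3\eta^2w_i}{|A|}}\le\frac34.
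\]
Each pull of an arm other than $\sigma_i$ on $J_i$ costs at least $\eta/4$.
\end{proof}

\subsection{The cost of the change points}\label{app:jumps}

Let the $\psi_i$ be the indicators of $S=T\wedge\lceil gm/2\rceil$ consecutive windows of length $\ell=\lfloor T/S\rfloor$, starting from $0$. Put $\eta=\frac14\wedge\sqrt{gS/(96T)}$. The regret on window $i$ depends only on $\sigma_1,\dots,\sigma_i$, so we may choose the labels one at a time.

Before window $i$, fewer than $gm/2$ labels have been chosen. So more than $g/2$ arms of $G$ have been used fewer than $m$ times. Let $A$ be the set of these arms, with $k_0$ added if $g=1$. Then $|A|\ge2$ and $\eta^2\ell\le g/96\le|A|/48$. Proposition~\ref{pr:test} provides $\sigma_i\in A$ with regret at least $\eta\ell/16$ on the window.

Extend the values of the first window to $0$ and those of the last to $T$. Every arm has at most $2m+1\le M$ constant pieces, and the optimal mean is constant if $g\ge2$. The regret is at least $\eta S\ell/16\ge\eta T/32\ge c\min\{T,g\sqrt{MT}\}$.

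\subsection{The cost of the coefficients}

Take $W=(M-1)\wedge\lfloor T/(8N)\rfloor$ consecutive windows of length $\ell=\lfloor T/W\rfloor\ge8N$, starting from $0$ and with $0$ added to the first. Let the $\psi_i$ be the $S=WN$ bumps of Proposition~\ref{pr:bumps}, each set to zero outside its window. Every choice of labels satisfies Assumption~\ref{as:2}, with at most $W+1\le M$ pieces per arm.

We have $|J_i|\ge T/(32S)$ for all $i$. Since $\sum_iw_i\le T$, at least $S/2$ indices have $w_i\le2T/S$. Put $\eta=\frac14\wedge\sqrt{gS/(96T)}$ and draw the labels independently and uniformly from $A=G\cup\{k_0\}$. Applying Proposition~\ref{pr:test} to these indices shows that the average regret is at least $\eta T/1024$. By \eqref{eq:mN}, $S\ge c\min\{M(\gamma+1),T\}$. So some choice of labels has regret at least $c\min\{T,\sqrt{gM(\gamma+1)T}\}$.\qed

\section{Proof of Theorem~\ref{th:up}}\label{app:up}

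Section~\ref{app:red} reduces the problem to one forecaster with fixed query times. Sections~\ref{app:reg} and~\ref{app:event} show that this forecaster is accurate away from the change points. Sections~\ref{app:epi} and~\ref{app:cost} count its episodes, samples and mistakes, and Section~\ref{app:end} sums the regret.

\subsection{Reduction to one forecaster}\label{app:red}

A \textit{mistake} of $F_{j,k}$ is a returned forecast with error greater than $4\delta_j$. Its \textit{cost} $\mathcal C_{j,k}$ is the number of its mistakes plus the number of samples it requests.

\begin{proposition}\label{pr:red}
For every $\varepsilon\ge T^{-1/2}$,
\[
R_T\le32\varepsilon T+32\sum_{j:\delta_j>\varepsilon}\delta_j\sum_k\E\,\mathcal C_{j,k}.
\]
Moreover, $\E\,\mathcal C_{j,k}$ is at most the largest expected cost of $F_{j,k}$ over non-random sets of query times.
\end{proposition}

\begin{proof}
Fix a time step. Suppose that $A_j$ contains a best arm and that level $j$ incurs no cost. Then this arm belongs to $A_{j+1}$, and all arms of $A_{j+1}$ have gap at most $16\delta_j$. The sets $A_j$ are nested. So if $j$ is the first level to incur a cost, the pulled arm has gap at most $32\delta_j$; for $j=1$ this is trivial. If no level incurs a cost, the gap is at most $16\delta_{j_{\max}}\le32T^{-1/2}$. Summing over time proves the inequality.

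For the second claim, give each forecaster its own coins and its own independent copy of the reward sequence of its arm. At most one reward is used at each time, and which one is decided from earlier rewards and coins. Hence the law of the pulls is unchanged. Order the forecasters by level and then by arm. Whether a forecaster is queried depends only on the answers of its predecessors. By induction in this order, its whole set of query times is a function of the predecessors' rewards and coins. This set is therefore independent of its own rewards and coins, and we may condition on it.
\end{proof}

Until Section~\ref{app:end}, we fix one forecaster and a non-random set of query times. We write $\mu,M,\gamma,u,d,\delta$ for its parameters. Note that $1/T\le\delta/4$ and $n\ge128\delta^{-2}$.

\subsection{Regular blocks}\label{app:reg}

Let $Z\subset[0,T]$ be the set of endpoints of the pieces, in time units. It contains $0$ and $T$ and has at most $M+1$ elements. Put $D(t)=\mathrm{dist}(t,Z)$. A block $[b,b+h]\cap[T]$ is \textit{regular} if $h<1$ or $4dh\le D(b)$.

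\begin{proposition}\label{pr:reg}
On a regular block there is $\theta$ with $\|\theta\|_2\le2$ and $|\mu(t)-v(t)^\top\theta|\le1/T$ throughout the block.
\end{proposition}

\begin{proof}
If $h<1$, the block is a single point and a constant suffices. Otherwise let $r=D(b)$. On $(b-r,b+r)\subset[0,T]$ the mean is a polynomial $P$ in time. The polynomial $Q(z)=P(b+rz)$ satisfies $|Q|\le1$ on $[-1,1]$.

For complex $|z|\le1$ we have $|b+rz|\le T$, so $|Q(z)|\le u$. Bernstein's growth inequality for polynomials bounded by $1$ on $[-1,1]$ gives $|Q(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^\gamma\le(1+\sqrt2)^\gamma$. Thus $|Q|\le e^d$ on the unit disc.

On the upper half-disc, $\omega(z)=\frac2\pi\arg\frac{1+z}{1-z}$ is bounded and harmonic. It equals $0$ on the open diameter and $1$ on the open arc. The maximum principle for the subharmonic function $\ln|Q|$ yields
\[
\ln|Q(z)|\le d\,\omega(z)\le\frac{4d}\pi\arcsin|z|\le2d|z|.
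\]
The lower half-disc is symmetric. Since $h/r\le1/(4d)$, the polynomial $x\mapsto P(b+hx)$ is bounded by $e$ on $|x|\le2$. Its coefficients therefore satisfy $|\theta_0|\le1$ and, by Cauchy's estimate, $|\theta_l|\le e2^{-l}$. Truncating at degree $q$ gives an error of at most $e2^{-q}\le1/T$ for $x\in[0,1]$, and $\|\theta\|_2^2\le1+e^2/3\le4$.
\end{proof}

To count intervals, put $\Phi(E)=\sum_{t\in E}\{1+D(t)\}^{-1}$. Summing a harmonic series around each point of $Z$ gives $\Phi([T])\le CML$. Since $D$ is $1$-Lipschitz, every integer interval $E$ satisfies
\begin{equation}\label{eq:phi}
D(b)\le\kappa|E|\ \text{ for some }b\in E\quad\Longrightarrow\quad\Phi(E)\ge\frac1{1+\kappa}.
\end{equation}

\begin{proposition}\label{pr:approx}
There is a function $\tilde\mu$ on $[T]$ with $|\tilde\mu-\mu|\le1/T$ that is a polynomial of degree at most $q$ on each of at most $CMdL$ intervals partitioning $[T]$.
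\end{proposition}

\begin{proof}
Partition $[T]$ from left to right into blocks $E=[b,b+h]\cap[T]$ with $h=D(b)/(4d)$. They are regular, so $\mu$ can be approximated on each by Proposition~\ref{pr:reg}, or by a constant if $h<1$. As $T\in Z$, we have $b+h\le T$ and hence $|E|>h$. So \eqref{eq:phi} applies with $\kappa=4d$, and there are at most $(1+4d)\Phi([T])$ blocks.
\end{proof}

\subsection{The high probability event}\label{app:event}

For $i,s\in[T]$, imagine an episode of index $i$ started at time $s$ and continued until $T$ with alarms ignored. Its blocks, training queries, matrices $V$ and groups depend neither on rewards nor on coins. We call this the \textit{layout} $(i,s)$. In each layout, $\hat\mu$ is a function of the rewards alone. Every actual episode is an initial part of a layout.

Let $\xi$ be the event that the following hold in every layout:
\begin{enumerate}
\item[(a)] $|\hat\mu(t)-\mu(t)|\le\delta$ at each non-training query in a regular block;
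\item[(b)] the average of $X_t-\mu(t)$ over each complete group lies in $[-\delta,\delta]$.
\end{enumerate}
This event depends only on the rewards.

\begin{proposition}\label{pr:event}
$\mathbb P(\xi)\ge1-4/T$.
\end{proposition}

\begin{proof}
Fix a layout and a query $t$ as in (a). Write $\mu(\tau)=v(\tau)^\top\theta+r_\tau$ as in Proposition~\ref{pr:reg}. For the training queries $\tau$ used in the last refit, let $a_\tau=v(t)^\top V^{-1}v(\tau)$. These weights are non-random, and $\sum_\tau a_\tau^2\le v(t)^\top V^{-1}v(t)\le1/n$. We have
\[
\hat\mu(t)-\mu(t)=\sum_\tau a_\tau\{X_\tau-\mu(\tau)\}+\sum_\tau a_\tau r_\tau-v(t)^\top V^{-1}\theta-r_t.
\]
By Cauchy--Schwarz and $V\succeq\mathrm{Id}$, the last three terms total at most $n^{-1/2}+2n^{-1/2}+1/T\le3\delta/4$ in absolute value. By Hoeffding's inequality, the first exceeds $\delta/4$ in absolute value with probability at most $2e^{-n\delta^2/8}\le2T^{-4}$. A given group violates (b) with probability at most $2e^{-2n\delta^2}\le2T^{-4}$. There are $T^2$ layouts, each with at most $T$ queries and $T$ groups.
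\end{proof}

The cost is at most $T$, so the complement of $\xi$ contributes at most $4$ to its expectation. From now on we condition on a reward sequence in $\xi$, and expectations are over the coins.

\subsection{Number of episodes and refits}\label{app:epi}

Let $I$ be the number of episodes. Cut each block after each of its refits, and call the resulting intervals \textit{stages}. Let $\Sigma$ be their total number. A stage contains at most $n$ training queries, and on it $\hat\mu$ is one polynomial of degree at most $q$.

\begin{proposition}\label{pr:count}
We have $I\le CML(1+d\rho_I)$ and $\Sigma\le CL^3\sum_{i\le I}1/\rho_i$.
\end{proposition}

\begin{proof}
By (a) and (b), condition \eqref{eq:alarm} fails in a regular block. So if episode $i$ occupies the interval $E$ and ends in an alarm, its last block satisfies
\[
D(b)<4d\rho_i(b-s+1)\le4d\rho_I|E|.
\]
By \eqref{eq:phi}, there are at most $(1+4d\rho_I)\Phi([T])$ such episodes. This proves the first bound.

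From one block to the next, $b-s+1$ is multiplied by at least $1+\rho_i\ge2^{\rho_i}$. So episode $i$ has at most $2L/\rho_i$ blocks. A refit adds to $V$ a matrix $B\succeq0$ with $\mathrm{tr}(V^{-1}B)>1$, because it adds $n$ training queries. Therefore
\[
\det(V+B)\ge\{1+\mathrm{tr}(V^{-1}B)\}\det V>2\det V.
\]
Since $\mathrm{tr}\,V\le(q+1)(1+T)$, we always have $\det V\le(1+T)^{q+1}$. Each block thus has at most $CL^2$ stages.
\end{proof}

\subsection{Cost of a forecaster}\label{app:cost}

\begin{proposition}\label{pr:cost}
The expected cost is at most $C(L^3\sqrt{MT}/\delta+L^6Md/\delta^2)$ in the randomized version, and at most $C(L^3\sqrt{MdT}/\delta+L^6Md/\delta^2)$ in the deterministic version.
\end{proposition}

\begin{proof}
\textbf{Step 1: locating the mistakes.} Call a complete group a \textit{witness} if $\hat\mu-\mu>3\delta$ throughout it, or $\hat\mu-\mu<-3\delta$ throughout it. By (b), an audited witness raises an alarm.

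The stages and the intervals of Proposition~\ref{pr:approx} have a common refinement with at most $\Sigma+CMdL$ intervals. On each, $\hat\mu-\tilde\mu$ is a polynomial of degree at most $q$. So the sets $\{\hat\mu-\tilde\mu>7\delta/2\}$ and $\{\hat\mu-\tilde\mu<-7\delta/2\}$ each consist there of at most $q+1$ intervals, which we call \textit{runs}. The total number of runs satisfies
\[
U\le CL(\Sigma+MdL).
\]
As $|\tilde\mu-\mu|\le\delta/4$, every mistake lies in a run, and every complete group inside a run is a witness. A run lies within one block. Its non-training queries therefore consist of consecutive witnesses and at most $2n$ other queries.

\medskip\noindent\textbf{Step 2: random audits.} Condition on the coins used before episode $i$, and suppose that this episode takes place. Its layout, and which groups of the layout are witnesses, are then fixed. The episode ends no later than the first audited witness. So the expected number of witnesses in it is at most $1/\rho_i$.

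The size of a group is fixed before its coin is drawn, and no alarm can interrupt a group. So the expected number of audit samples is at most $T\,\E\rho_I\le\E\sqrt{I\nu T}$.

Adding audit samples, training samples and mistakes, the expected cost is at most
\[
\E\Big[\sqrt{I\nu T}+n\Sigma+2nU+n\sum_{i\le I}\frac1{\rho_i}\Big]\le C\,\E\big[\sqrt{I\nu T}+I\nu\big]+CnMdL^2.
\]
Here we used Proposition~\ref{pr:count}, the identity $\nu=nL^4$, and $\sum_{i\le I}1/\rho_i\le I+2\sqrt{IT/\nu}$.

Now insert the two bounds $\rho_I\le1$ and $\rho_I\le\sqrt{I\nu/T}$ into Proposition~\ref{pr:count}. They give, respectively,
\[
I\le CMLd\qquad\text{and}\qquad\sqrt I\le C\big(\sqrt{ML}+MLd\sqrt{\nu/T}\big).
\]
The expected cost is therefore at most $C(\sqrt{\nu LMT}+\nu LMd)$. Finally, $\nu L=32L^6\delta^{-2}$.

\medskip\noindent\textbf{Step 3: periodic audits.} Here $\rho_i=1$, so $I\le CMLd$, $\Sigma\le CMdL^4$ and $U\le CMdL^5$. Each audited group follows $H-1$ complete unaudited groups, so there are at most $T/H$ audit samples. Among any $H$ consecutive groups of a block, one is audited. Hence a run contains at most $H$ complete groups. The cost is at most
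\[
T/H+n\Sigma+(H+2)nU\le T/H+CH\nu LMd\le C\big(\sqrt{\nu LMdT}+\nu LMd\big).\qedhere
\]
\end{proof}

\subsection{Summing the regret}\label{app:end}

Let $\Lambda=\sum_kM_kd_k$. There are at most $L$ levels, and $\sum_{j:\delta_j>\varepsilon}1/\delta_j\le2/\varepsilon$. For the randomized version, Propositions~\ref{pr:red} and~\ref{pr:cost} give
\[
R_T\le C\Big(\varepsilon T+L^4\sum_k\sqrt{M_kT}+\frac{L^6\Lambda}\varepsilon\Big).
\]
Choose $\varepsilon=L^3\sqrt{\Lambda/T}$. For the deterministic version, the middle sum becomes $\sum_k\sqrt{M_kd_kT}$, which also dominates $\sqrt{\Lambda T}$.\qed

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}

The upper bounds follow from Theorem~\ref{th:up} and $R_T\le T$. For the lower bounds, put
\[
\gamma_k'=\gamma_k\wedge\big\lfloor\ln u_k/\ln(36T)\big\rfloor,
\]
with $\gamma_k'=\gamma_k$ if $u_k=\infty$. Then $u_k\ge(36T)^{\gamma_k'}$ and $\gamma_k'+1\ge cd_k/L$. If some arm $k$ has $M_k>T$ or $\gamma'_k\ge T$, Theorem~\ref{th:rand} with $G=\{k\}$ gives regret at least $cT$ for every policy.

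Otherwise, sort the arms into at most $(L+1)^2$ classes according to $\lfloor\log_2M_k\rfloor$ and $\lfloor\log_2(\gamma_k'+1)\rfloor$. If one class contains all the arms, split it in two. Before truncation at $T$, each of the two rates is subadditive over classes. So some class $G$ accounts for at least a fraction $(L+1)^{-2}$ of it. Apply Theorem~\ref{th:det} or Theorem~\ref{th:rand} to this class, with $M=\min_{k\in G}M_k$ and $\gamma=\min_{k\in G}\gamma'_k$. For every $k\in G$ we have $M\ge M_k/2$ and $\gamma+1\ge cd_k/L$. The total loss is therefore a factor of at most $CL^{5/2}$.\qed

\end{document}
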